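# EXTENSION OF FENCHEL'S DUALITY THEOREM TO WEBBED AND SOUSLIN CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real locally convex Hausdorff space, $f$ a proper convex function on $E$, and $g$ a proper concave function on $E$. Write $C$ and $D$ for their domains, the sets on which they are finite, and define their conjugates on the dual $E^*$ by

$$f^*(x^*)=\sup_x\{(x,x^*)-f(x)\},\qquad g^*(x^*)=\inf_x\{(x,x^*)-g(x)\}.$$

No value of $g^*-f^*$ exceeds a value of $f-g$. We seek conditions under which

$$\inf\{f(x)-g(x)\}=\max\{g^*(x^*)-f^*(x^*)\}.\tag{A}$$

Rockafellar [11] proved (A), for arbitrary $E$, when one of the functions is continuous at a point of $C\cap D$. After the work of Robinson [10] and Ursescu [16], Attouch and Brezis [2] replaced continuity by the condition that

$$\operatorname{cone}(C-D)=\bigcup_{t>0}t(C-D)\quad\text{is a closed subspace},\tag{1.1}$$

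for $E$ a Banach space and $f,-g$ lower semicontinuous (l.s.c.). Rodrigues and Simons [12] extended this to Fréchet spaces. In those spaces semicontinuity has been relaxed to lower cs-closedness, li-convexity or marginability [1, 15], [20, §§2.7–2.8]. These results depend on metrizability and completeness. They do not apply to the spaces $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$ of test functions and distributions. Even on $\ell^2$, they do not cover general Borel convex functions or pointwise limits of l.s.c. convex functions.

There are also criteria valid in arbitrary spaces. They assume local boundedness of a value function [14, 20], closedness of a sum of conjugate epigraphs [5], or a quasi-interior condition involving the optimal value [4]. These are not conditions on the domains alone.

We shall prove a theorem containing both Rockafellar's theorem and the Fréchet space theorems under (1.1), with no assumption of metrizability, completeness or semicontinuity. It rests on carrying De Wilde's notion of a web [6] from spaces to convex sets.

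A *web* on a convex set $S$ is a sequence of countable partitions of $S$, each refining the preceding one. A *strand* is a sequence $S_1\supset S_2\supset\cdots$ in which $S_k$ is a non-empty cell of the $k$th partition. We call $S$ *webbed* if it has a web in which every strand admits numbers $r_k>0$, with $\sum r_k<\infty$, such that

$$\sum t_kx_k\ \text{converges to a point of } tS\quad\text{whenever}\quad x_k\in S_k,\ \ 0\le t_k\le r_k,\ \ t=\sum t_k>0.\tag{1.2}$$

For $S=E$ this is De Wilde's condition, with the cells made disjoint. A set is *Souslin* if it is a continuous image of a complete separable metric space. A convex function is webbed, or Souslin, when its epigraph is. For a concave function we use the hypograph.

A locally convex space $Y$ has *property* (U) if every linear form $u$ on $Y$ which is bounded on the Banach discs of $Y$ is continuous. The assumption on $u$ is equivalent to the continuity of $u\circ T$ for every continuous linear map $T$ from a separable Banach space into $Y$. Every ultrabornological space has (U).

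**THEOREM 1.** *Let $x_0\in C\cap D$, let $L$ be the linear span of $C-D$, and let $N$ be a closed subspace of $L$ such that the restriction of $f$ or of $g$ to $x_0+N$ is continuous at $x_0$. Let $f_0\ge f$ be convex and $g_0\le g$ concave, with domains $C_0$ and $D_0$ containing $x_0$. Suppose that $f_0$ and $g_0$ are both webbed or both Souslin, that*

$$N+\operatorname{cone}(C_0-D_0)=L,\tag{1.3}$$

*and that $L/N$ has* (U). *Then* (A) *holds.*

Rockafellar's theorem is the case $N=L=E$, with $f_0$ and $g_0$ finite only at $x_0$. (Continuity along a subspace of finite codimension was used in [9].) At the other extreme, take $N=\{0\}$, $f_0=f$ and $g_0=g$. Then (A) holds for two webbed, or two Souslin, functions whenever

$$\operatorname{cone}(C-D)\ \text{is a subspace with property (U)}.\tag{1.4}$$

We show in §4 that, for webbed functions with intersecting domains, (1.4) is the weakest possible condition on the domains, in every space $E$. It also turns out that, in $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$, the Attouch–Brezis theorem holds exactly for those closed subspaces in (1.1) which have (U). The whole space has (U), but some closed subspaces do not. In §5 we show that the theorem for Borel functions, true in separable Banach spaces, fails in every Banach space of density at least the continuum. Sum rules and Lagrange multipliers are treated in §6.

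**2. Proof of Theorem 1.** All vector spaces below are real, locally convex and Hausdorff. We need two lemmas.

**LEMMA 1.** *The class of webbed convex sets is stable under*

(a) *continuous affine images;*

(b) *intersection with a sequentially closed convex set;*

(c) *countable products;*

(d) *countable intersections, and the formation of $S\cap T^{-1}(S')$ with $T$ continuous and affine;*

(e) *unions of increasing sequences.*

*Proof.* (a) Choose one preimage for each point of the image, and classify the points by the cells containing their chosen preimages. Each new strand determines an old one, and the same $r_k$ serve.

(b) Intersect the cells with the given set $H$. The point $t^{-1}\sum t_kx_k$ is the limit of a sequence of convex combinations of the $x_k$, so it lies in $H$.

(c) Put two points of $\prod S^i$ in the same $k$th cell when, for each $i\le k$, their $i$th coordinates lie in the same $k$th cell of $S^i$. A strand determines a strand of each $S^i$, with numbers $r_k^i$. Take $r_k=\min_{i\le k}r_k^i$. In the $i$th coordinate, (1.2) applies to the terms with $k\ge i$, unless their coefficients all vanish. Convexity of $S^i$ takes care of the finitely many earlier terms.

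(d) The set $\bigcap S^i$ is a projection of the intersection of $\prod S^i$ with the diagonal. The set $S\cap T^{-1}(S')$ is a projection of the intersection of $S\times S'$ with the graph of $T$.

(e) Split the union into the sets $S^i\setminus S^{i-1}$, with $S^0=\emptyset$, and use on each the partitions of $S^i$. Every strand then lies in a strand of one $S^i$. ∎

The real line is webbed: use unit intervals as cells and $r_k=2^{-k}$. Hence closed convex subsets of $R^n$ are webbed. By (a) and (c), so is the sum of two webbed sets.

Let $\operatorname{cov}(\mathcal M)$ be the least number of nowhere dense sets which cover $R$. This number is the same for every non-empty complete separable metric space without isolated points, and $\aleph_0<\operatorname{cov}(\mathcal M)\le\mathfrak c=2^{\aleph_0}$. Theorem 1 uses only $\kappa=\aleph_0$ in the next lemma; the general case is needed in §5. The two arguments adapt those behind the closed graph theorems of De Wilde [6] and Schwartz [13]. The first also uses convex series as in [16], and the second is a form of Pettis's argument on difference sets.

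**LEMMA 2.** *Let $W$ be an absorbing convex set in a space $Y$. Suppose that either*

(i) *$W$ is webbed, or*

(ii) *$W$ is a continuous image of a complete metric space of density at most $\kappa$, where $\aleph_0\le\kappa<\operatorname{cov}(\mathcal M)$.*

*Then $T^{-1}(W)$ is a neighborhood of $0$ for every continuous linear map $T$ from a separable Banach space $X$ into $Y$.*

*Proof.* We may assume $X\ne\{0\}$.

(i) The set $V=T^{-1}(W)$ is convex and absorbing, hence non-meager. Since the partitions are countable, there is a strand $(W_k)$ for which every $V_k=T^{-1}(W_k)$ is non-meager. The closure of $V_k$ contains an open ball with some center $c_k$ and radius $\delta_k\in(0,1]$. Choose $t_k\in(0,r_k]$ with $t_k\|c_k\|\le2^{-k}$, and put $t=\sum t_k$ and $c=\sum t_kc_k$.

Let $\|z_1\|<t_1\delta_1$. If $\|z_k\|<t_k\delta_k$, then $c_k+z_k/t_k$ is in the closure of $V_k$. We can therefore choose $x_k\in V_k$ so that

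$$z_{k+1}=z_k-t_k(x_k-c_k)\quad\text{satisfies}\quad\|z_{k+1}\|<t_{k+1}\delta_{k+1}.$$

As $z_k\to0$, we obtain $\sum t_kx_k=z_1+c$. Applying $T$ and (1.2) gives $(z_1+c)/t\in V$. Thus $c/t$ is interior to $V$. Since $V$ is convex and contains a negative multiple of $c$, the origin is interior too.

(ii) Write $W=\varphi(P')$ as in the hypothesis. The set

$$P=\{\langle p,p',x\rangle\in P'\times P'\times X\mid\varphi(p)=Tx=-\varphi(p')\}$$

is a complete metric space of density at most $\kappa$. Its projection $\psi$ into $X$ has the absorbing, symmetric, convex image $V=T^{-1}(W\cap-W)$.

Call a subset of $X$ *small* if $\kappa$ nowhere dense sets cover it. A union of $\kappa$ small sets is small, and $X$ is not small. For $Z\subset X$, let $G(Z)$ be the union of the open sets which meet $Z$ in a small set, and let $O(Z)$ be the complement of the closure of $G(Z)$. Clearly $O(Z)\subset\overline Z$. The set $Z\cap G(Z)$ is small because $X$ has a countable base, and the boundary of $G(Z)$ is nowhere dense. Hence $Z\setminus O(Z)$ is small. It follows that

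$$Z=\bigcup_{i<\kappa}Z_i\quad\Longrightarrow\quad\text{each non-empty open } H\subset O(Z)\text{ meets some } O(Z_i).\tag{2.1}$$

Otherwise $H\cap Z$ would be small, giving $H\subset G(Z)$.

Since $X=\bigcup nV$, the set $V$ is not small. So $O(V)$ is non-empty, and $O(V)-O(V)$ is a neighborhood of $0$. Fix $z$ in this neighborhood. Every closed subset of $P$ is a union of $\kappa$ closed sets of arbitrarily small diameter. Starting from $P_0=Q_0=P$ and applying (2.1) alternately, we find decreasing non-empty closed sets $P_k$ and $Q_k$, with diameters tending to $0$, such that

$$O(\psi(P_k))\cap\bigl(z+O(\psi(Q_k))\bigr)\ne\emptyset.$$

They shrink to points $p$ and $q$, and continuity gives $\psi(p)=z+\psi(q)$. Thus $z\in V-V=2V$. ∎

We now prove the theorem. Let $\alpha=\inf(f-g)$, so that $\alpha<\infty$. If $\alpha=-\infty$, then $g^*-f^*$ is identically $-\infty$ and (A) holds. For finite $\alpha$, (A) is equivalent to the existence of $x^*\in E^*$ with

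$$f(x)-g(y)\ge\alpha+(x-y,x^*)\quad\text{for all } x\in C,\ y\in D.\tag{2.2}$$

The convex cone generated by $C-D$ contains $N$, by the continuity assumption, and it contains $C_0-D_0$. By (1.3) it equals $L$. For $z\in L$ put

$$p(z)=\inf\{t^{-1}(f(x)-g(y)-\alpha)\mid t>0,\ x\in C,\ y\in D,\ x-y=tz\}.$$

Then $p<\infty$, $p(0)=0$, and $p$ is positively homogeneous and subadditive. It is finite because $0\le p(z)+p(-z)$. The Hahn–Banach theorem gives a linear form $u\le p$ on $L$, so that

$$f(x)-g(y)\ge\alpha+u(x-y)\quad\text{for all } x\in C,\ y\in D.\tag{2.3}$$

It remains to prove that $u$ is continuous, since any continuous linear extension of $u$ to $E$ will then satisfy (2.2).

By (2.3) and the continuity assumption, $u$ is bounded above near $0$ in $N$. Hence $u$ agrees on $N$ with some $v\in E^*$. On $L$ write $u-v=w\circ\pi$, where $\pi:L\to L/N$ is the quotient map and $w$ is linear. Put $\lambda=f_0(x_0)-g_0(x_0)+1$ and

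$$W=\{x-y\mid\langle x,a\rangle\in\operatorname{epi}f_0,\ \langle y,b\rangle\in\operatorname{hypo}g_0,\ a-b-(x-y,v)\le\lambda\}.$$

This convex subset of $L$ is a continuous linear image of the intersection of $\operatorname{epi}f_0\times\operatorname{hypo}g_0$ with a closed half-space. So $W$ and $\pi(W)$ are webbed, by Lemma 1, or Souslin, according to the case.

Let $x\in C_0$ and $y\in D_0$. Applying convexity at $x_0+t(x-x_0)$ and concavity at $x_0+t(y-x_0)$, we see that $t(x-y)\in W$ for all small $t\ge0$. By (1.3), $\pi(W)$ is therefore absorbing in $L/N$. By (2.3), $w\le\lambda-\alpha$ on $\pi(W)$.

Lemma 2 now shows that $w\circ T$ is bounded above near $0$, hence continuous, for every continuous linear $T$ from a separable Banach space into $L/N$. Property (U) makes $w$ continuous, and with it $u$. This proves Theorem 1. ∎

*Remark 1.* The proof applies unchanged when $\operatorname{epi}f_0$ and $\operatorname{hypo}g_0$ are both continuous images of complete metric spaces of density less than $\operatorname{cov}(\mathcal M)$. We do not know whether Theorem 1 holds when one function is webbed and the other Souslin.

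**3. Special cases.** Fréchet spaces and their strong duals are webbed. Webbed spaces are stable under closed subspaces, Hausdorff quotients, countable products and countable direct sums, and they include $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$ [6]. On a webbed space, every sequentially l.s.c. convex function is webbed, by Lemma 1. The next lemma produces many more; in it we allow the value $-\infty$.

**LEMMA 3.** *If the convex functions $f_n$ are webbed, so are $\sup f_n$ and $\limsup f_n$, and so is $f_1+f_2$ when $f_1,f_2$ are proper. If $T$ is continuous and linear, the function $y\mapsto\inf\{f_1(x)\mid Tx=y\}$ is webbed.*

*Proof.* If $S\subset E\times R$ is convex and webbed, then

$$x\mapsto\inf\{\mu\mid\langle x,\mu\rangle\in S\}\tag{3.1}$$

is webbed, because its epigraph is $\bigcap_n\bigl(S+\{0\}\times[-1/n,\infty)\bigr)$. With Lemma 1(a) this proves the last assertion, and with Lemma 1(e) it covers decreasing limits. Suprema are covered by Lemma 1(d), and an upper limit is a decreasing limit of suprema. Finally, $\operatorname{epi}(f_1+f_2)$ is a continuous linear image of the intersection of $\operatorname{epi}f_1\times\operatorname{epi}f_2$ with a closed subspace. ∎

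Recall that a DFS-space is the strong dual of a Fréchet–Schwartz space; the tempered distributions form an example. Closed subspaces of DFS-spaces are DFS-spaces, hence ultrabornological. Theorem 1 and Lemma 3 give the following.

**COROLLARY 1.** *Let $E$ be webbed and ultrabornological, for example an LF-space or $\mathcal D'(\Omega)$. Suppose $f$ and $-g$ belong to the smallest class which contains the sequentially l.s.c. convex functions and is closed under pointwise limits of sequences. If $C-D$ is absorbing, then* (A) *holds. If $E$ is a Fréchet space or a DFS-space, condition* (1.1) *suffices.*

Borel subsets of Souslin spaces are Souslin, and $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$ are Souslin spaces [13]. Hence we also have:

**COROLLARY 2.** *Let $E$ be Souslin and ultrabornological, for example $\mathcal D(\Omega)$ or $\mathcal D'(\Omega)$. If $f$ and $g$ are Borel and $C-D$ is absorbing, then* (A) *holds. If $E$ is a separable Fréchet space, condition* (1.1) *suffices.*

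The li-convex functions of [20] on a Fréchet space are webbed as well. Their epigraphs are projections of ideally convex sets $S$ in Fréchet spaces, that is, sets containing the sums of all convex series formed from bounded sequences in $S$. Let $p_1\le p_2\le\cdots$ be defining seminorms, and form the $k$th partition of $S$ according to the integer parts of $p_1,\dots,p_k$. Along a strand we have $p_k\le m_k$ on $S_k$ for some $m_k\ge1$. Every sequence $x_k\in S_k$ is then bounded, and (1.2) holds with $r_k=2^{-k}/m_k$.

*Remark 2.* Webbedness of $E$ cannot be omitted from Corollary 1, even for complete reflexive spaces. Let $F$ be the vector space $\ell^2$ with its finest locally convex topology, and let $E=\ell^2\times F$. Take a linear form $u$ which is discontinuous on $\ell^2$. Define $f(x,x)=u(x)$ on the diagonal $C$, and $g=0$ on $D=\{0\}\times F$, with infinite values elsewhere. Then $f$ and $-g$ are l.s.c., $C-D=E$ and $\inf(f-g)=0$. A solution of (2.2) would have to be $\langle x,y\rangle\mapsto u(x)$, which is discontinuous.

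**4. Characterization of the admissible domains.** Ernst and Théra [7] proved a converse to the interior-point condition in Banach spaces. For webbed functions there is a complete converse in every space. Note that the domain of a webbed function is webbed, by Lemma 1(a).

**THEOREM 2.** *Let $C$ and $D$ be webbed convex sets in $E$ with $C\cap D\ne\emptyset$. Then* (A) *holds for all proper webbed $f$ and $g$ with domains $C$ and $D$ if and only if* (1.4) *holds.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, translate so that $0\in C\cap D$. The convex cone $K=\operatorname{cone}(C-D)=\bigcup n(C-D)$ is webbed and contains $C$ and $-D$.

Suppose that $c\in C$ and $-c\notin K$. Let $g=0$ on $D$ and

$$f(x)=\inf\{-\sqrt t\mid0\le t\le1,\ x-tc\in K\}\quad\text{for } x\in C,$$

with infinite values elsewhere. The convex set

$$\{\langle x,t,\mu\rangle\mid x\in C,\ 0\le t\le1,\ \mu\ge-\sqrt t,\ x-tc\in K\}$$

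is webbed by Lemma 1. By projection and (3.1), $f$ is a webbed convex function with domain $C$. If $x\in C\cap D$ and $x-tc\in K$, then adding $-x\in K$ gives $-tc\in K$, so $t=0$. Thus $\inf(f-g)=0$. Now (2.2), with $x=tc$ and $y=0$, gives $-\sqrt t\ge t(c,x^*)$ for $0<t\le1$, which is impossible.

Hence $-C\subset K$. Since (A) is unaffected when the pair $f,g$ is replaced by $-g,-f$, we also have $D\subset K$. Therefore $K$ is a subspace.

Next let $u$ be a linear form on $K$ which is bounded on Banach discs. We claim that its graph over $C$ is webbed. Take a strand $(C_k)$ of $C$, its numbers $r_k$, and points $x_k\in C_k$. By (1.2) and linearity,

$$T\xi=\sum\xi_kr_kx_k$$

defines a linear map $T:\ell^1\to K$. It is continuous because $r_kx_k\to0$. Hence $u\circ T$ is continuous, and

$$u\Bigl(\sum t_kx_k\Bigr)=\sum t_ku(x_k)\quad\text{whenever } 0\le t_k\le2^{-k}r_k.$$

So the web of $C$, transferred to the graph, satisfies (1.2) with the numbers $2^{-k}r_k$. The same argument applies to $D$.

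Consequently $f=u$ on $C$ and $g=u$ on $D$ are webbed functions, and $\inf(f-g)=0$. By (2.2), some $x^*\in E^*$ satisfies $x^*\le u$ on $C-D$, hence on the subspace $K$. Thus $u=x^*$ on $K$, and $K$ has (U). ∎

In two large classes of spaces, (U) is necessary even for semicontinuous functions. A PLS-space is the projective limit of a sequence of DFS-spaces. The space $\mathcal D'(\Omega)$ is a PLS-space, and $\mathcal D(\Omega)$ is a strict LF-space.

**THEOREM 3.** *Let $E$ be a strict LF-space or a PLS-space. Let $C$ and $D$ be domains of proper l.s.c. convex functions, and suppose that $L=\operatorname{cone}(C-D)$ is a closed subspace. The following are equivalent:*

(a) *formula* (A) *holds whenever $f$ and $-g$ are proper l.s.c. convex functions with domains $C$ and $D$;*

(b) *every pointwise limit of a sequence of continuous linear forms on $L$ is continuous;*

(c) *$L$ has* (U).

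*For every non-empty open $\Omega\subset R^n$, both $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$ contain a closed subspace $L$ for which these conditions fail, with $C=L$ and $D=\{0\}$.*

*Proof.* Since $E$ is webbed, (c) implies (a) by Theorem 1.

Assume (a). Translate so that $0\in C\cap D$; then $C,D\subset L$. Let $u_n\in E^*$ converge pointwise on $L$ to $u$, and put

$$p(x)=\sup_n\{(x,u_n)-1/n\}.$$

This function is convex and l.s.c. on $E$. It is finite on $L$, where $p\ge u$, and $p(0)=0$. Moreover

$$\lim_{t\downarrow0}p(tx)/t=u(x)\quad\text{for } x\in L,\tag{4.1}$$

because each fixed term of $\sup_n\{(x,u_n)-1/(nt)\}$ tends to $-\infty$. Take any pair $f,g$ as in (a), and set

$$f_1(x)=\max\{f(x)-f(0)-1,0\}+p(x),\qquad g_1(y)=\min\{g(y)-g(0)+1,0\}-p(-y).$$

This is again such a pair. We have $f_1\ge u$ on $C$, $g_1\le u$ on $D$, and $f_1(0)=g_1(0)=0$. So $\inf(f_1-g_1)=0$, and (2.2) gives $x^*\in E^*$ with

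$$f_1(tx)-g_1(ty)\ge t(x-y,x^*)\quad\text{for } x\in C,\ y\in D,\ 0<t\le1.$$

For small $t$ the maximum and minimum terms vanish. Dividing by $t$ and using (4.1), we get $u\ge x^*$ on $C-D$. Hence $u=x^*$ on $L$, which proves (b).

Assume (b), and first let $E$ be the strict inductive limit of Fréchet spaces $E_n$. A linear form $u$ which is bounded on the Banach discs of $L$ is continuous on each Fréchet space $L\cap E_n$. As $E_n$ carries the topology induced by $E$, the form $u$ agrees on $L\cap E_n$ with some $u_n\in E^*$. Then $u_n\to u$ pointwise on $L$, so $u$ is continuous.

Now let $E$ be a PLS-space. Taking closures of the images of $L$ in the steps, we write $L$ as a projective limit of DFS-spaces $L_n$ in which $L$ has dense image. Then $L^*$ is the union of the Fréchet spaces $L_n^*$. By (b), every weak\*-closed, weak\*-bounded, absolutely convex set in $L^*$ is sequentially complete, hence a Banach disc. By Grothendieck's factorization theorem [8, 24.33], it is contained and bounded in some $L_n^*$. It is therefore equicontinuous, and $L$ is barrelled. Every barrelled PLS-space is ultrabornological [19, Corollary 3.3.10], so (c) holds.

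For the last assertion, let $s$ be the space of rapidly decreasing sequences, and $s_2\cong s$ the space of rapidly decreasing double sequences indexed by $i,j\ge1$. By the theorem of Valdivia and Vogt [17, 18], $\mathcal D(\Omega)$ is isomorphic to a countable direct sum of copies of $s$. Hence

$$\mathcal D(\Omega)\cong s_2\times\bigoplus_is,\qquad\mathcal D'(\Omega)\cong s_2'\times\prod_is'.$$

Write points of either space as $\langle x,y\rangle$, where $(y_{ij})_j$ is the $i$th component of $y$.

In the first space, take

$$L=\{\langle x,y\rangle\mid y_{ij}=2^{-j}x_{ij}\text{ for all } i,j\},\qquad u(x,y)=\sum_{i,j}j^ix_{ij}.$$

On $L$ only finitely many rows of $x$ are non-zero. So the series converges absolutely, and $u$ is a pointwise limit of continuous forms. If $u$ were continuous, we could extend it and evaluate at the points of $L$ with just one non-zero $x_{ij}$. This would give $j^i=a_{ij}+2^{-j}b_{ij}$, with $a\in s_2'$ and each row of $b$ in $s'$. Then $a_{ij}-j^i\to0$ as $j\to\infty$, for every $i$. That contradicts the bound $|a_{ij}|\le c(ij)^m$, which holds for some $c$ and $m$.

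In the second space, take

$$L=\{\langle x,y\rangle\mid y_{ij}=2^jx_{ij}\text{ for all } i,j\},\qquad u(x,y)=\sum_{i,j}2^{-i}j^{-i}x_{ij}.$$

If $|x_{ij}|\le c(ij)^m$, the terms with $i\ge m+2$ are dominated by $c\,2^{-i}i^mj^{-2}$. Each of the remaining rows of $x$ decreases exponentially. So the series again converges absolutely on $L$. A continuous extension of $u$ would involve only finitely many components of $y$. We would then have $2^{-i}j^{-i}=a_{ij}$ for all large $i$ and all $j$, with $a\in s_2$. This is impossible, since each row of $a$ decreases rapidly. Thus (b) fails in both examples. ∎

**5. Borel functions on Banach spaces.** Corollary 1 applies to Banach spaces of any density. The next theorem shows how far separability can be relaxed in Corollary 2. Its second part is akin to the construction of closed Hamel bases in non-separable spaces in [3].

**THEOREM 4.** *Let $E$ be a Banach space.*

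(a) *If $\operatorname{dens}E<\operatorname{cov}(\mathcal M)$, then* (A) *holds for all Borel $f$ and $g$ satisfying* (1.1).

(b) *If $\operatorname{dens}E\ge\mathfrak c$, there are Borel $f$ and $g$ with $C-D=E$, $\inf(f-g)=0$ and $g^*-f^*\equiv-\infty$.*

*Proof.* (a) Let $\kappa=\operatorname{dens}(E\times R)$. Consider the subsets of $E\times R$ which are continuous images of complete metric spaces of density at most $\kappa$. They include the closed sets. They are stable under countable unions (take disjoint sums) and countable intersections (take the closed subset of the product on which the maps agree). Hence they include all Borel sets, and Remark 1 applies.

(b) Call a well-ordered family $(x_\gamma)$ *free* if no member lies in the closed span of its predecessors. We first show that its span $M$ is an $F_\sigma$-set, and that $M$ is not closed if the family is infinite.

Let $\Gamma_m$ be the set of indices $\gamma$ for which $\|x_\gamma\|\le m$ and $x_\gamma$ has distance at least $1/m$ from the span of its predecessors. Then $M$ is the union of $\{0\}$ and the sets

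$$F_{k,m}=\Bigl\{\sum_{i=1}^kt_ix_{\gamma_i}\Bigm|\gamma_1<\cdots<\gamma_k\text{ in }\Gamma_m,\ \ 1/m\le|t_i|\le m\Bigr\}.$$

Two points of $F_{k,m}$ with different last indices are at distance at least $1/m^2$. Along a convergent sequence in $F_{k,m}$, the last index is therefore eventually constant. Pass to a subsequence on which the last coefficient converges, subtract the last term, and repeat. We obtain a subsequence with constant indices and convergent coefficients. So $F_{k,m}$ is closed.

If the family is infinite, let $M_0$ be the span of its first $\omega$ members. Freeness gives $M\cap\overline{M_0}=M_0$. Were $M$ closed, $M_0$ would be a Banach space of countably infinite dimension, which is impossible.

We now choose an $F_\sigma$-subspace $D$ of density at least $\mathfrak c$ and codimension at most $\mathfrak c$. There are two cases.

If $\operatorname{dens}E=\mathfrak c$, then $E$ has cardinality $\mathfrak c$. By recursion choose a family of length $\mathfrak c$ in which each member has distance at least $1$ from the span of its predecessors, and let $D$ be its span. In this case $D$ is not closed.

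If $\operatorname{dens}E>\mathfrak c$, let $D$ be the common kernel of a linearly independent sequence in $E^*$. Then $E/D$ is infinite-dimensional and has cardinality $\mathfrak c$. Since $\mathfrak c$ translates of $D$ cover $E$, we have $\operatorname{dens}D>\mathfrak c$.

In either case, enumerate a Hamel basis of $E/D$ as $(z_\gamma+D)_{\gamma<\theta}$, with $\theta\le\mathfrak c$ a cardinal. Recursively choose $x_\gamma\in z_\gamma+D$ outside the closed span of the preceding choices. This is possible because that span has density less than $\mathfrak c$. The span $C$ of the $x_\gamma$ is an $F_\sigma$-subspace, and $E=C\oplus D$ algebraically. In the second case $C$ is not closed.

In both cases, then, the projection $P$ onto $C$ along $D$ is discontinuous. By uniform boundedness, $u\circ P$ is discontinuous for some $u\in E^*$. Let $f=u$ on $C$ and $g=0$ on $D$, with infinite values elsewhere. These functions are Borel, and $\inf(f-g)=0$. If $g^*(x^*)-f^*(x^*)$ were finite, $x^*$ would equal $u$ on $C$ and vanish on $D$. This would give $x^*=u\circ P$, a contradiction. ∎

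Under Martin's axiom, $\operatorname{cov}(\mathcal M)=\mathfrak c$. The Attouch–Brezis theorem then extends to Borel functions on a Banach space $E$ exactly when $\operatorname{dens}E<\mathfrak c$. Under the continuum hypothesis this means exactly when $E$ is separable. Without such an axiom, Theorem 4 leaves open the densities $\kappa$ with $\operatorname{cov}(\mathcal M)\le\kappa<\mathfrak c$.

**6. Application to sums and Lagrange multipliers.** When a linear map is present, the subspace $N$ in Theorem 1 lets us impose (U) in the target space only. Below, $\partial f$ is the subdifferential of $f$, and $\partial g$ is defined by the reversed inequality.

**THEOREM 5.** *Let $f$ be proper convex on $E$ and $g$ proper concave on a space $F$, both webbed or both Souslin, with domains $C$ and $D$. Let $T:E\to F$ be continuous and linear. Suppose that $F_0=\operatorname{cone}(D-T(C))$ is a subspace with property* (U). *Then*

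$$\inf\{f(x)-g(Tx)\}=\max\{g^*(y^*)-f^*(T^*y^*)\},\tag{6.1}$$

$$\partial(f-g\circ T)(\bar x)=\partial f(\bar x)-T^*\partial g(T\bar x)\quad\text{for }\bar x\in C\cap T^{-1}(D).\tag{6.2}$$

*Proof.* Since $0\in F_0$, there is $x_0\in C$ with $Tx_0\in D$. On $E\times F$ let $\Phi(x,y)=f(x)-g(Tx+y)$. Let $\Psi$ be $0$ on $N=E\times\{0\}$ and $-\infty$ elsewhere. The epigraph of $\Phi$ is a continuous linear image of $\operatorname{epi}f\times\operatorname{hypo}g$, so it is webbed or Souslin.

Apply Theorem 1 to $\Phi$ and $\Psi$ at $\langle x_0,0\rangle$. Take $\Phi$ as its own majorant, and as minorant of $\Psi$ take the function equal to $0$ at that point and $-\infty$ elsewhere. Here $L=E\times F_0$, condition (1.3) holds, and $L/N\cong F_0$. We may assume that the infimum $\alpha$ in (6.1) is finite. The form in (2.2) must vanish on $N$, so there is $y^*\in F^*$ with

$$f(x)-g(z)\ge\alpha+(Tx-z,y^*)\quad\text{for all } x\in C,\ z\in D.\tag{6.3}$$

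This proves (6.1).

Let $x^*\in\partial(f-g\circ T)(\bar x)$. Apply (6.3) with $f-x^*$ in place of $f$; the infimum is then attained at $\bar x$. Taking $z=T\bar x$ gives $x^*+T^*y^*\in\partial f(\bar x)$. Taking $x=\bar x$ gives $y^*\in\partial g(T\bar x)$. This proves one inclusion in (6.2), and the other follows from the definitions. ∎

With $T$ the identity, Theorem 5 yields the formulas of [11, Theorem 3] for the conjugate and the subdifferential of a sum, now for two webbed or two Souslin functions whose domains satisfy (1.4). It also extends the Banach space multiplier rule under Robinson's condition [10].

**COROLLARY 3.** *Let $E$ and $F$ be webbed, with $F$ ultrabornological. Let $f$ be a proper l.s.c. convex function on $E$ with domain $C$, let $T:E\to F$ be continuous and linear, let $K\subset F$ be a closed convex cone, and let $b\in F$. Suppose $b+K-T(C)$ is absorbing. A point $\bar x\in C$ with $T\bar x-b\in K$ minimizes $f$ subject to $Tx-b\in K$ if and only if some $y^*\in F^*$ satisfies*

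$$y^*\ge0\text{ on } K,\qquad(T\bar x-b,y^*)=0,\qquad T^*y^*\in\partial f(\bar x).$$

*Proof.* Apply (6.2) with $g=0$ on $b+K$ and $g=-\infty$ elsewhere. The first two conditions on $y^*$ say precisely that $y^*\in\partial g(T\bar x)$. ∎

One may take, for instance, $E=F=\mathcal D'(\Omega)$ and $T$ a linear differential operator with smooth coefficients. The multiplier is then a test function.

REFERENCES

1. C. AMARA AND M. CILIGOT-TRAVAIN, *Lower CS-closed sets and functions*, Journal of Mathematical Analysis and Applications, vol. 239(1999), pp. 371–389.
2. H. ATTOUCH AND H. BREZIS, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, North-Holland, 1986, pp. 125–133.
3. T. BARTOSZYŃSKI, M. DŽAMONJA, L. HALBEISEN, E. MURTINOVÁ AND A. PLICHKO, *On bases in Banach spaces*, Studia Mathematica, vol. 170(2005), pp. 147–171.
4. R. I. BOŢ, E. R. CSETNEK AND G. WANKA, *Regularity conditions via quasi-relative interior in convex programming*, SIAM Journal on Optimization, vol. 19(2008), pp. 217–233.
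5. R. I. BOŢ AND G. WANKA, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Analysis, vol. 64(2006), pp. 2787–2804.
6. M. DE WILDE, *Closed Graph Theorems and Webbed Spaces*, Pitman, 1978.
7. E. ERNST AND M. THÉRA, *On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces*, Mathematical Programming, vol. 117(2009), pp. 149–161.
8. R. MEISE AND D. VOGT, *Introduction to Functional Analysis*, Oxford University Press, 1997.
9. M. MOUSSAOUI AND M. VOLLE, *Quasicontinuity and united functions in convex duality theory*, Communications on Applied Nonlinear Analysis, vol. 4(1997), pp. 73–89.
10. S. M. ROBINSON, *Regularity and stability for convex multivalued functions*, Mathematics of Operations Research, vol. 1(1976), pp. 130–143.
11. R. T. ROCKAFELLAR, *Extension of Fenchel's duality theorem for convex functions*, Duke Mathematical Journal, vol. 33(1966), pp. 81–89.
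12. B. RODRIGUES AND S. SIMONS, *Conjugate functions and subdifferentials in nonnormed situations for operators with complete graphs*, Nonlinear Analysis, vol. 12(1988), pp. 1069–1078.
13. L. SCHWARTZ, *Radon Measures on Arbitrary Topological Spaces and Cylindrical Measures*, Oxford University Press, 1973.
14. S. SIMONS, *The asymmetric sandwich theorem*, arXiv:1108.5604.
15. S. SIMONS, *Marginable functions on Fréchet spaces*, arXiv:1504.05135.
16. C. URSESCU, *Multifunctions with convex closed graph*, Czechoslovak Mathematical Journal, vol. 25(1975), pp. 438–441.
17. M. VALDIVIA, *Topics in Locally Convex Spaces*, North-Holland, 1982.
18. D. VOGT, *Sequence space representations of spaces of test functions and distributions*, Functional Analysis, Holomorphy and Approximation Theory, Dekker, 1983, pp. 405–443.
19. J. WENGENROTH, *Derived Functors in Functional Analysis*, Lecture Notes in Mathematics, vol. 1810, Springer, 2003.
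20. C. ZĂLINESCU, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
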